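\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\BE}{\mathcal E}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Subquadratic-Time Model-Free Exploration Method\\ for Episodic Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional posterior sampling avoids the double-sample issue by comparing every candidate value function with every candidate for its Bellman backup. With $N$ functions per step this costs $N^2$ operations, whereas fitted Q-iteration costs $N$. We ask whether exploration has to pay this price. Under the Orthogonal Vectors conjecture, sampling the posterior does. Learning does not: assuming only completeness and a bounded decoupling coefficient, for every $\gamma>0$ we obtain regret of order $T^{1/2+\gamma}$ in time $N^{2-\Omega(\gamma)}\poly(H,T)$. With polynomial sample complexity, the time exponent can be brought arbitrarily close to $2\omega/3<1.582$, where $\omega$ is the matrix multiplication exponent. Any smaller exponent would improve the best algorithms known to us for the light bulb problem. When transitions are deterministic or can be resampled, almost linear time suffices.
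\end{abstract}

\section{Introduction}

Model-free methods judge a value function by its Bellman residual. With random transitions, the squared temporal difference error overestimates the squared residual by a variance term that depends on the function being judged. This is the double-sample issue \citep{baird}. If the function class is closed under Bellman backups, the bias can be removed by comparing each loss with the best loss achievable for the same target \citep{antos}.

The conditional posterior of \citet{dann} builds this comparison into its likelihood, through a normalizer that depends on the target. Statistically the device is almost free. With $N$ functions at each of $H$ steps and decoupling coefficient $d$, the regret after $T$ episodes is $O(\sqrt{dHT\ln N})$. Computationally it solves a separate regression problem for each of the $N$ possible targets, as does the optimistic algorithm GOLF \citep{jin}. Dynamic programming avoids enumerating all $N^H$ sequences, but it leaves a table of $N^2$ losses per step. Fitted Q-iteration, which does not explore, needs one row of that table.

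This raises the question of \emph{whether exploration needs the whole table}. Nearest neighbor search does not settle it. Transition noise places each target at almost the same distance from all the relevant candidates, so the exponents of such methods tend to $2$ as the required accuracy improves. We show that the table can nevertheless be avoided, and we identify the obstacle to reaching linear time. Our contributions are:
\begin{itemize}
\item We give an algorithm for arbitrary finite complete classes that has regret of order $T^{1/2+\gamma}$ and truly subquadratic running time. Its time exponent approaches $2\omega/3$ while its sample complexity stays polynomial, and linear in $\ln N$. To our knowledge it is the first subquadratic algorithm in this setting.
\item We reduce the light bulb problem of \citet{lvaliant} to this setting, with two actions and no loss in the exponent.
\item We separate sampling from optimism. With deterministic transitions, optimism attains the regret of conditional posterior sampling in almost linear time, while sampling the posterior remains conditionally quadratic.
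\end{itemize}

\subsection{Further Related Work}

Computational barriers to exploration appear in \citet{dann18} and \citet{kane}. The closest works are \citet{gmr}, who separate exploration from regression in block MDPs, and \citet{rf}, who show that reward-free exploration there requires regression on pairs of states, and that resets remove this requirement. Our reduction shares their idea of hiding a correlation between two states. Those papers determine which oracle is needed, whereas we study the exponent of $N$. Polynomial-time methods are known under linear completeness \citep[e.g.][]{gm,mro}, but they rely on the linear structure.

\citet{gvaliant} used fast matrix multiplication to solve the light bulb problem in time about $N^{1.62}$. \citet{kkk} obtained the exponent $2\omega/3$, and \citet{alman} simplified their algorithm. Our Lemma~\ref{lem:block} adapts their method of amplifying correlations and summing over groups. Their guarantees assume that almost all pairs are nearly uncorrelated, which a value function class need not satisfy. For worst-case inner product search see \citet{ahle} and \citet{chen}. We also use the hash functions of \citet{charikar} and \citet{datar}, and greedy approximation in the style of \citet{jones}. Our contribution is to combine these tools into a batch regression method that approaches the least-squares rate, tolerates adaptively collected data and preserves optimism.

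\section{Setting and Notation}

\paragraph{Episodic Markov decision process.}
Episodes have $H$ steps, start in a fixed state $x^1$ and yield rewards in $[0,1]$. We write $f(x)=\max_af(x,a)$ and
\[
\cT_hf(x,a)=\E[r^h+f(x^{h+1})\mid x^h=x,\ a^h=a].
\]
For $f=(f^1,\dots,f^H)$ and $f^{H+1}=0$, the Bellman residual is $\BE_h(f)=f^h-\cT_hf^{h+1}$. The greedy policy $\pi_f$ breaks ties by a fixed order on actions. The regret is $\Reg(T)=\sum_{t\le T}(V^\star_1(x^1)-V_1^{\pi_t}(x^1))$.

\paragraph{Value function approximation.}
The learner is given $\cF=\cF_1\times\dots\times\cF_H$, and $\cF_{H+1}=\{0\}$.

\begin{assumption}[Boundedness]\label{a:b}
Each $\cF_h$ has at most $N$ members, all with values in $[0,1]$.
\end{assumption}
\begin{assumption}[Completeness]\label{a:c}
$\cT_hf\in\cF_h$ for every $h$ and every $f\in\cF_{h+1}$.
\end{assumption}

By backward induction, $Q^\star\in\cF$. We enlarge $N$ if necessary so that $N\ge2HT$. The regime of interest is $H,T=N^{o(1)}$, which is where regret bounds logarithmic in $N$ matter. We measure exploration difficulty as \citet{dann} do.

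\begin{definition}[Online decoupling coefficient]\label{def:dc}
The decoupling coefficient is at most $d$, where $d\ge1$, if for all $\mu\in(0,1]$ and all $f_1,\dots,f_T\in\cF$,
\[
\sum_{t,h}\E_{\pi_{f_t}}[\BE_h(f_t)]\le\mu\sum_{t,h}\sum_{s<t}\E_{\pi_{f_s}}[\BE_h(f_t)^2]+\frac d{4\mu}.
\]
\end{definition}

\paragraph{Running time.}
Given the index of $f$ and a state $x$, evaluating $f(x,a)$, $f(x)$ or the greedy action costs one operation. Our upper bounds also count elementary real operations and random draws. Our reductions are discrete and apply in whichever standard model the hypothesized algorithm uses.

\paragraph{Additional notation.}
Fix an episode $t$ and a step $h$. We identify $g\in\cF_h$ with the vector $(g(x_s^h,a_s^h))_{s<t}$ and use the unnormalized Euclidean norm. Each $f\in\cF_{h+1}$ has a target vector and a noise vector,
\[
y_f=\big(r_s^h+f(x_s^{h+1})\big)_{s<t},\qquad \xi_f=y_f-\cT_hf .
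\]
We set $\beta=\sqrt{10\ln N}$ and $\nu=\beta/\sqrt T$.

\section{Optimistic Batch Backup Algorithm}

The algorithm has two parameters $\theta,\delta\in(0,1)$ and does not need to know $d$. Constants may depend on $\theta$ and $\delta$.

\paragraph{Subroutines.}
We use two routines, both constructed in Appendix~\ref{app:a}.
\begin{itemize}
\item $\textsc{Cover}(Z,r)$ returns about $N^\delta$ partitions of a point set $Z$. Every cell has diameter at most $\Gamma r$ for a constant $\Gamma$, and any two points within distance $r$ share a cell in some partition.
\item $\textsc{Denoise}(C,J,r)$ takes such a cell $C\subseteq\cF_h$ and a set $J\subseteq\cF_{h+1}$. For each $f\in J$ it returns a vector, which is within $r/(4\Gamma)$ of $\cT_hf$ whenever $\cT_hf\in C$. Its cost is subquadratic in $|C|+|J|$.
\end{itemize}

\paragraph{Batch regression.}
Algorithm~\ref{alg:reg} estimates all $N$ backups together. It repeatedly halves their error until it reaches
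\[
r_0=C_0\sqrt T\,\nu^{\theta^2},
\]
where $C_0$ is a large constant. At $\theta=1$ this would be the least-squares error $O(\beta)$.

\begin{algorithm}[ht]
\DontPrintSemicolon
$r\gets\sqrt T$; choose any $\hat g_f\in\cF_h$ for each $f\in\cF_{h+1}$\;
\While{$r>r_0$}{
 \For{each cell $C$ of $\textsc{Cover}(\cF_h,r)$}{
  $(v_{f,C})_f\gets\textsc{Denoise}(C,\{f:\hat g_f\in C\},r)$\;}
 Run $\textsc{Cover}(\cF_h\cup\{v_{f,C}\}_{f,C},\,r/(4\Gamma))$; in each cell that meets $\cF_h$, mark one member of $\cF_h$\;
 For each $f$, list $\hat g_f$ and the marked members of all cells containing some $v_{f,C}$\;
 Replace each $\hat g_f$ by the minimizer of $\|g-y_f\|$ over its list; $r\gets r/2$\;
}
\Return $v_f=\hat g_f$ for all $f$\;
\caption{Batch regression at step $h$}\label{alg:reg}
\end{algorithm}

\paragraph{Optimistic selection.}
Algorithm~\ref{alg:main} passes scores forward in time. The score $W_h(g)$ is the initial value of a nearly consistent sequence of functions that ends in $g$. Each target is linked to the highest-scoring function that shares a cell with its estimated backup.

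\begin{algorithm}[ht]
\DontPrintSemicolon
\For{$t=1,\dots,T$}{
 $W_1(g)\gets g(x^1)$ for all $g\in\cF_1$\;
 \For{$h=1,\dots,H$}{
  Obtain $(v_f)_{f\in\cF_{h+1}}$ from Algorithm~\ref{alg:reg} and run $\textsc{Cover}(\cF_h\cup\{v_f\}_f,r_0)$\;
  For each $f$, let $B_h(f)$ maximize $W_h$ over the members of $\cF_h$ that share a cell with $v_f$, and set $W_{h+1}(f)\gets W_h(B_h(f))$\;
 }
 Set $f_t^h\gets B_h(f_t^{h+1})$ for $h=H,\dots,1$ and play $\pi_{f_t}$\;
}
\caption{Optimistic Batch Backup}\label{alg:main}
\end{algorithm}

\section{Regret and Running Time}

Let $\omega$ be the exponent of square matrix multiplication, and define
\[
e(\theta)=\min\Big\{\frac{2\omega}{3-\theta},\ 2-\frac{2(1-\theta)}{15}\Big\}<2 .
\]

\begin{theorem}\label{thm:main}
Fix $\theta,\delta\in(0,1)$. Suppose Assumptions~\ref{a:b} and~\ref{a:c} hold and the decoupling coefficient is at most $d$. Then Algorithm~\ref{alg:main} runs in time $N^{e(\theta)+3\delta}\poly(H,T)$ and satisfies
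\[
\E[\Reg(T)]=O\Big(\sqrt{dH}\,(\ln N)^{\theta^2/2}\,T^{1-\theta^2/2}\Big).
\]
\end{theorem}

\subsection{Relation to the Light Bulb Problem}

\begin{definition}[Light bulb problem]
There are unknown indices $i^\star,j^\star\in[N]$ and a known $\rho\in(0,1/2]$. A sample consists of a uniform $u\in\{\pm1\}^N$ and a vector $v\in\{\pm1\}^N$. Given $u$, the coordinates of $v$ are independent, with $\E[v_j\mid u]=\rho\,u_{i^\star}\I\{j=j^\star\}$. The task is to find $(i^\star,j^\star)$ from independent samples.
\end{definition}

The usual version with a single list reduces to this one by a random split. We know of no exponent below $2\omega/3$ that holds for all constant $\rho$.

\begin{theorem}\label{thm:lb}
Fix $e\ge1$, $a\ge1/2$ and $\gamma\in(0,1/2]$. Suppose that on every two-action problem satisfying Assumptions~\ref{a:b} and~\ref{a:c}, a learner that is told $d$ runs in time $N^e\poly(H,T)$ and has
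\[
\E[\Reg(T)]\le d^{\,a}(H\ln N)^{O(1)}T^{1-\gamma}.
\]
Then the light bulb problem can be solved with probability $0.8$ in time $N^e\poly(\ln N,1/\rho)$, using $\rho^{-2a/\gamma}\poly(\ln(N/\rho))$ samples.
\end{theorem}

\citet{dann} ask for a rule that samples the steps iteratively. Any rule that makes polynomially many passes over the individual classes, with polynomial work per function, takes time almost linear in $N$. By Theorem~\ref{thm:lb}, such a rule could keep their guarantee only if the light bulb problem had an almost linear-time algorithm.

The barrier comes from seeing each random transition only once.

\begin{proposition}\label{prop:det}
Suppose, in addition to the hypotheses of Theorem~\ref{thm:main}, that transitions are deterministic, or that the learner may draw $T$ extra rewards and next states at each visited state-action pair without incurring regret. Then for every $\delta>0$, expected regret $O(\sqrt{dHT\ln N})$ is achievable in time $N^{1+\delta}\poly(H,T)$.
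\end{proposition}

\subsection{Interpretation of Theorem~\ref{thm:main}}

As $\theta\to1$, the regret approaches the bound of \citet[Corollary~1]{dann}. The choice $\theta^2=1-2\gamma$ gives regret of order $T^{1/2+\gamma}$ with $e(\theta)\le2-2\gamma/15$. For any fixed $\theta$, the average regret is at most $\epsilon$ once
\[
T\ge C\,(dH/\epsilon^2)^{1/\theta^2}\ln N
\]
for a constant $C$, and the time exponent does not depend on $\epsilon$, $d$ or $H$. As $\theta\to0$ it tends to $2\omega/3$. This is below $1.582$ by \citet{dwz}, and is at most $3/2$ given the bound $\omega\le9/4$ announced by \citet{openai}.

We next compare with the conditional posterior. For uniform step-wise priors it is
\begin{equation}\label{eq:post}
p(f)\propto e^{\lambda f^1(x^1)}\prod_hq_h(f^h\mid f^{h+1}),\qquad
q_h(g\mid f)=\frac{e^{-\eta\|g-y_f\|^2}}{\sum_{g'\in\cF_h}e^{-\eta\|g'-y_f\|^2}} .
\end{equation}
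The Orthogonal Vectors (OV) conjecture states that for every $\epsilon>0$ there is a $c$ such that no randomized $O(N^{2-\epsilon})$-time algorithm decides whether two lists of $N$ vectors in $\{0,1\}^{c\log N}$ contain an orthogonal pair. It follows from the randomized strong exponential time hypothesis \citep{williams}.

\begin{proposition}\label{prop:post}
Fix $\eta>0$. The posterior \eqref{eq:post} can be sampled exactly with $O(HN^2)$ operations per episode. Under the OV conjecture, for no $\epsilon>0$ can it be sampled within total variation $1/2$, for all data sets of $t$ episodes, in time $N^{2-\epsilon}\poly(t,\lambda)$. This holds even for complete classes on deterministic MDPs with $H=2$ and $O(\log N)$ states and actions.
\end{proposition}

\section{Proof Overview of Theorem~\ref{thm:main}}

Suppose that every $v_f$ is within $r_0$ of $\cT_hf$. Then the true backup competes in the maximization that defines $B_h(f)$, so $f_t$ is optimistic. Its residuals on past data have norm $O(r_0)$, and Definition~\ref{def:dc} gives regret $O(r_0\sqrt{dHT})$. The work is therefore in the batch regression, which has three parts.

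First, we solve a weak search problem. Given two lists of vectors in the unit ball, we find a partner of correlation at least $\tau$ for every query that has one of correlation at least $4\tau^{\theta^2}$. Matrix multiplication finds a strongly correlated pair if the other pairs in its block are weakly correlated. We enforce this isolation by first answering, through sampling, the queries that have many partners.

Second, we boost. Each target keeps an iterate and submits its residual as a query. A weak partner, suitably stretched, is as useful a direction as the true backup. Stretching also magnifies the noise, which requires $\tau$ to be at least a constant multiple of $\nu$.

Third, we localize. Boosting shrinks the error by a constant factor inside a cell of diameter $O(r)$, provided that $r/\sqrt T$ exceeds a constant multiple of $\tau^{\theta^2}$. We round the result back into $\cF_h$ and repeat with smaller cells. The process stops at scale $\sqrt T\nu^{\theta^2}$.

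\section{Conclusion}

Completeness removes the statistical cost of the double-sample issue, but a computational cost remains. We showed that this cost is subquadratic in the size of the class, and at least that of the light bulb problem. Our hardness results are conditional, and fast matrix multiplication makes the algorithm one of theoretical interest.

Two questions remain. Our time exponent tends to $2$ as the regret approaches $\sqrt T$. By Theorem~\ref{thm:lb}, avoiding this would give a subquadratic light bulb algorithm from $\rho^{-2}\poly(\ln(N/\rho))$ samples for every $\rho$. Also, our hard instance uses the sum over steps in Definition~\ref{def:dc}, which lets errors at one step account for errors at another. Assumptions imposed on each step separately may permit faster algorithms.

\appendix

\section{Full Proof of Theorem~\ref{thm:main}}\label{app:a}

``With high probability'' means with failure probability $O(N^{-c})$, for a constant $c$ that we may choose as large as we wish. Every call to a subroutine uses fresh randomness, and there are $\poly(N)$ calls. Hence all of them succeed except with probability $O(1/N)$. A call that exceeds its time bound is stopped and returns an arbitrary answer. All vectors passed to subroutines have dimension at most $T$.

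\subsection{Search Subroutines}

\begin{lemma}[\textsc{Cover}]\label{lem:cover}
There is a constant $\Gamma\ge8$ with the following property. Given $r>0$ and a set $Z$ of $\poly(N)$ points, one can compute $O(N^\delta\ln N)$ partitions of $Z$ in time $|Z|N^\delta\poly(T,\ln N)$. With high probability, every cell has diameter at most $\Gamma r$, and every two points within distance $r$ share a cell.
\end{lemma}
\begin{proof}
Let $w=\Gamma r/4$. Hash $z$ to $\lfloor(\ip Gz+U)/w\rfloor$, where $G$ is standard Gaussian and $U$ is uniform on $[0,w]$. Two points at distance $x$ collide with probability at least $1-x/w$ and at most $w/x$. Form a partition by sorting on $k=\lceil c'\ln N\rceil$ independent hashes. Points farther apart than $\Gamma r$ share a cell with probability at most $4^{-k}$. Points within distance $r$ do so with probability at least $(1-4/\Gamma)^k$. Choose $c'$ large, and then $\Gamma$ so large that the latter is at least $N^{-\delta}$. Repeat $O(N^\delta\ln N)$ times and take a union bound over pairs.
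\end{proof}

For lists of length at most $M$, we use group size $s=\lceil M^\sigma\rceil$ and $m=\lceil M/s\rceil$ groups. Here $\sigma=(1-\theta)/(3-\theta)$ if the first term attains the minimum in $e(\theta)$, and $\sigma=(1-\theta)/15$ otherwise. In both cases $\sigma\le1/3$, so $m\ge s^2/8$.

\begin{lemma}[Block test]\label{lem:block}
Let $0<\zeta\le1/2$. Let $A$ and $B$ be lists of vectors in the unit ball, each split into $m$ groups of size at most $s$. A block is the product of a group of $A$ and a group of $B$. Call a pair $(a,b)$ light if $|\ip ab|<\zeta$, and heavy if $|\ip ab|\ge2\zeta^\theta$. In time $M^{e(\theta)+\delta}\poly(T,1/\zeta)$ one can output one pair per block, such that any heavy pair whose block is otherwise light is output with probability at least $1/2$.
\end{lemma}
\begin{proof}
\emph{Amplification.} Replace $a$ by $(a,\sqrt{1-\|a\|^2},0)$ and $b$ by $(b,0,\sqrt{1-\|b\|^2})$. These are unit vectors with the same cross inner products. Name a pair by concatenating the binary indices of $a$ and $b$, using $\Lambda=2\lceil\log_2(2ms)\rceil$ bits. Let $p$ be the least integer with
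\[
\zeta^{-2p(1-\theta)}\ge200s\Lambda,\qquad\text{and let}\qquad D=\lceil10\Lambda\zeta^{-2p}\rceil .
\]
Define $\phi(z)\in\{\pm1\}^D$ by $\phi_k(z)=\prod_{l\le p}\operatorname{sign}\ip{G_{kl}}z$, with independent standard Gaussian vectors $G_{kl}$. Then $K(a,b)=\ip{\phi(a)}{\phi(b)}/D$ has mean $(\frac2\pi\arcsin\ip ab)^p$. Since $\frac2\pi|x|\le\frac2\pi|\arcsin x|\le|x|$, the mean has absolute value at most $\zeta^p$ for light pairs and at least $\zeta^{\theta p}$ for heavy pairs. By Hoeffding's inequality, with probability at least $0.9$ every $K(a,b)$ is within $\zeta^p$ of its mean. In that case
\[
K^2\le4\zeta^{2p}\ \text{ for light pairs},\qquad K^2\ge\zeta^{2\theta p}/4\ge50s\Lambda\zeta^{2p}\ \text{ for heavy pairs}.
\]

\emph{Decoding.} Draw independent uniform signs $\varepsilon_a,\varepsilon_b$. Fix a block, a bit position and a bit value. The pairs of the block whose names have that value form a product set $I\times J$. Compute
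\begin{equation}\label{eq:sum}
\sum_{a\in I,\,b\in J}\varepsilon_a\varepsilon_bK(a,b)^2
=D^{-2}\Big\langle\sum_{a\in I}\varepsilon_a\phi(a)\phi(a)^\top,\ \sum_{b\in J}\varepsilon_b\phi(b)\phi(b)^\top\Big\rangle .
\end{equation}
At each position, output the bit value whose sum is larger in absolute value. If the resulting name is invalid, output any pair.

The products $\varepsilon_a\varepsilon_b$ are orthonormal, so the contribution of the light pairs to \eqref{eq:sum} has second moment at most $16s^2\zeta^{4p}$. By Chebyshev's inequality, with probability at least $0.9$ this contribution is at most $20s\Lambda\zeta^{2p}$ in absolute value in all $2\Lambda$ sums of a given block. Since $50-20>20$, a single heavy pair is then decoded correctly.

\emph{Time.} Minimality of $p$ gives $D\le s^{1/(1-\theta)}\poly(\Lambda,1/\zeta)$. Put $\bar D=s^{1/(1-\theta)}\ge s$ and ignore factors $\poly(T,\Lambda,1/\zeta)$. The features cost $M\bar D$. Each of the $O(m)$ matrices in \eqref{eq:sum} is a product of shape $\bar D\times s\times\bar D$. All their inner products together form a product of shape $m\times\bar D^2\times m$.

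If $\sigma=(1-\theta)/(3-\theta)$, then $\bar D=\Theta(M^{1/(3-\theta)})$ and $m=O(\bar D^2)$. The three costs are at most $\bar D^4$, $\bar D^{2+\omega+o(1)}$ and $\bar D^{2\omega+o(1)}$. Their sum is $M^{2\omega/(3-\theta)+o(1)}$.

If $\sigma=(1-\theta)/15$, then $\bar D^2=O(M^{2/15})=O(m^{1/7})$. The first two costs are $O(M^{17/15})$. Products of shape $m\times m^{0.17}\times m$ take $m^{2+o(1)}$ operations \citep{copp}, so the third is $M^{2-2\sigma+o(1)}$.
\end{proof}

The next lemma removes the requirement that heavy pairs be isolated.

\begin{lemma}[Weak search]\label{lem:search}
Let $A$ and $B$ be lists of at most $M\le2N$ vectors in the unit ball, and let $\tau>0$. In time $M^{e(\theta)+\delta}\poly(T,1/\tau,\ln N)$ one can assign to some of the $b\in B$ a partner $a\in A$ with $|\ip ab|\ge\tau$. With high probability, every $b$ with $\max_a|\ip ab|\ge4\tau^{\theta^2}$ receives a partner.
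\end{lemma}
\begin{proof}
We may assume $4\tau^{\theta^2}\le1$. Then $\tau_1=2\tau^\theta$ satisfies $\tau\le\tau_1\le1/2$ and $2\tau_1^\theta\le4\tau^{\theta^2}$. Pad both lists with zero vectors to length $ms$. Call $(a,b)$ a $\zeta$-edge if $|\ip ab|\ge\zeta$. Every pair proposed below is checked directly. Once $b$ has a partner, we replace it by zero, which only deletes edges.

\emph{Stage 1: every $a$ is left with at most $m/8$ $\tau$-edges.}
For each $a$ in turn, sample $\Theta(s\ln N)$ members of $B$. If at least a $1/(16s)$ fraction form $\tau$-edges with $a$, scan $B$ and assign $a$ to all its neighbors. By Chernoff bounds, with high probability a scan occurs whenever the degree of $a$ exceeds $m/8$, and never when it is below $m/32$. So there are at most $32s$ scans. The stage takes $O(Ms\ln N)$ inner products, which is within the time bound because $1+\sigma\le4/3\le e(\theta)$.

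\emph{Stage 2: every $b$ is left with at most $m/(8s)$ $\tau_1$-edges.}
Sample $m$ members of $A$ with replacement and treat them as singleton groups. Split $B$ at random into $m$ groups of size $s$, and apply Lemma~\ref{lem:block} with $\zeta=\tau$. Suppose $b$ has more than $m/(8s)$ $\tau_1$-edges. The sample contains one of these neighbors, say $a$, with probability at least $1-e^{-m/(8s^2)}\ge1-e^{-1/64}$. The pair $(a,b)$ is heavy. Each other neighbor of $a$ falls in the group of $b$ with probability at most $1/m$, so by Stage 1 the block is otherwise light with probability at least $7/8$. Thus $b$ receives a partner with constant probability. Repeat $\Theta(\ln N)$ times.

\emph{Stage 3.}
Split both lists independently at random into $m$ groups of size $s$, and apply Lemma~\ref{lem:block} with $\zeta=\tau_1$. A remaining pair with $|\ip ab|\ge4\tau^{\theta^2}$ is heavy. By Stage 2 there are at most $m^2/8$ $\tau_1$-edges in total. Counting those that contain $a$, those that contain $b$, and the rest, the expected number of other $\tau_1$-edges in the block of $(a,b)$ is at most
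\[
\frac m8\cdot\frac1m+\frac m{8s}\cdot\frac1m+\frac{m^2}8\cdot\frac1{m^2}\le\frac38 .
\]
So $b$ receives a partner with probability at least $5/16$. Repeat $\Theta(\ln N)$ times.
\end{proof}

\subsection{Batch Regression}

The only statistical facts we need are the following.

\begin{lemma}\label{lem:conc}
With probability at least $1-2/N$, for all $t$, $h$, $f\in\cF_{h+1}$ and $g,g'\in\cF_h$,
\begin{align}
|\ip{g-g'}{\xi_f}|&\le\beta(\|g-g'\|+1),\label{eq:noise}\\
\sum_{s<t}\E_{\pi_s}[(g-g')^2]&\le2\|g-g'\|^2+\beta^2 .\label{eq:pop}
\end{align}
\end{lemma}
\begin{proof}
Put $w=g-g'$. Each entry of $\xi_f$ is conditionally centered and lies in an interval of length $2$. Hence $\exp(\alpha\ip w{\xi_f}-\alpha^2\|w\|^2/2)$ is a supermartingale in $t$. Take $\alpha=\beta/k$ with $k\in[T]$. By Ville's inequality, except with probability $N^{-5}$,
\[
\ip w{\xi_f}\le\frac{\beta\|w\|^2}{2k}+\frac{\beta k}2\qquad\text{for all }t .
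\]
Take a union bound over the at most $HN^3T\le N^4$ choices of $(h,f,g,g',k)$, and use $k=\max\{1,\lceil\|w\|\rceil\}$. Exchanging $g$ and $g'$ gives the other sign in \eqref{eq:noise}.

A random variable $Z\in[0,1]$ satisfies $\E e^{-Z}\le e^{-\E Z/2}$. So $\exp(\frac12\sum_{s<t}\E_{\pi_s}[w^2]-\|w\|^2)$ is also a supermartingale, and the same argument gives \eqref{eq:pop}.
\end{proof}

From now on we work on this event. We also assume $\nu\le1$, since otherwise the regret bound is trivial.

\begin{lemma}[Selection]\label{lem:erm}
If $\hat g,g\in\cF_h$ and $\|\hat g-y_f\|\le\|g-y_f\|$, then $\|\hat g-\cT_hf\|\le\|g-\cT_hf\|+4\beta$.
\end{lemma}
\begin{proof}
Call the two errors $\hat x$ and $x$. Expanding the squares and using \eqref{eq:noise} gives $\hat x^2\le x^2+2\beta(\hat x+x+1)$. Equivalently, $(\hat x-\beta)^2\le(x+\beta)^2+2\beta$. Take square roots and use $\beta\ge1$.
\end{proof}

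\begin{lemma}[\textsc{Denoise}]\label{lem:den}
Let $C_0$ be large enough, and let $r_0<r\le\sqrt T$. Let $C\subseteq\cF_h$ have diameter at most $\Gamma r$, and let $J\subseteq\cF_{h+1}$. In time $(|C|+|J|)^{e(\theta)+\delta}\poly(T,\ln N)$ one can compute vectors $(v_{f,C})_{f\in J}$ such that, with high probability, $\|v_{f,C}-\cT_hf\|\le r/(4\Gamma)$ whenever $\cT_hf\in C$.
\end{lemma}
\begin{proof}
Fix $g_0\in C$ and let $A=\{(g-g_0)/(\Gamma r):g\in C\}$, a subset of the unit ball. Set
\[
\epsilon=\frac1{4\Gamma^2},\quad \tau=\frac{48\nu}{\epsilon^2},\quad Y=\frac{3\sqrt T}r,\quad R=\frac2{\tau Y},\quad \alpha=\frac{\epsilon^2}{4(R+1)^2}.
\]
Each $f\in J$ has a scaled target $y=(y_f-g_0)/(\Gamma r)$ and an iterate $w$, initially $0$. In one round we apply Lemma~\ref{lem:search} to $A$ and all the queries $(y-w)/Y$, replacing by zero any query outside the unit ball. If $f$ receives a partner $a$, let $u=\pm Ra$, with the sign that makes $\ip u{y-w}\ge R\tau Y=2$. Otherwise let $u=0$. Update $w\gets(1-\alpha)w+\alpha u$. After $\lceil\alpha^{-1}\ln(2/\epsilon^2)\rceil$ rounds, return $g_0+\Gamma rw$. Since $R\le1/\tau\le\sqrt T$, there are $O(T)$ rounds, and the time bound follows.

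Fix $f$ with $\cT_hf\in C$. Write $y=a^\star+\xi$, where $a^\star=(\cT_hf-g_0)/(\Gamma r)\in A$. Then $\|\xi\|\le2\sqrt T/r$, and \eqref{eq:noise} gives $|\ip a\xi|\le2\beta/r$ for all $a\in A$. Moreover $2\beta/r\le2/C_0\le1$, because $r_0\ge C_0\beta$.

Suppose $\|w-a^\star\|\le1$, as holds initially. Then the query lies in the unit ball, and $\ip{a^\star}{y-w}\le2$. If a partner is found, it follows that $\ip{u-a^\star}{y-w}\ge0$. If none is found, then $u=0$ and Lemma~\ref{lem:search} gives $\ip{u-a^\star}{y-w}\ge-4\tau^{\theta^2}Y$. Since $w-a^\star=\xi-(y-w)$, in both cases
\[
\ip{u-a^\star}{w-a^\star}\le\frac{2\beta R}r+\frac{2\beta}r+4\tau^{\theta^2}Y
\le\frac{2\nu}\tau+\frac2{C_0}+\frac{12(48/\epsilon^2)^{\theta^2}}{C_0}\le\frac{\epsilon^2}8
\]
for large $C_0$. The next iterate $w'$ therefore satisfies
\[
\|w'-a^\star\|^2\le(1-\alpha)^2\|w-a^\star\|^2+\frac{\alpha\epsilon^2}4+\alpha^2(R+1)^2\le(1-\alpha)\|w-a^\star\|^2+\frac{\alpha\epsilon^2}2 .
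\]
This preserves $\|w-a^\star\|\le1$ and gives $\|w-a^\star\|\le\epsilon$ after the last round. The returned vector has error at most $\Gamma r\epsilon=r/(4\Gamma)$.
\end{proof}

\begin{lemma}\label{lem:batch}
Algorithm~\ref{alg:reg} runs in time $N^{e(\theta)+3\delta}\poly(T)$. If its subroutines succeed, then $\|v_f-\cT_hf\|\le r_0$ for all $f\in\cF_{h+1}$.
\end{lemma}
\begin{proof}
We show that $\|\hat g_f-\cT_hf\|\le r$ is a loop invariant. It holds initially by boundedness. Given the invariant, completeness and Lemma~\ref{lem:cover} provide a cell $C$ that contains both $\hat g_f$ and $\cT_hf$. By Lemma~\ref{lem:den}, $v_{f,C}$ is within $r/(4\Gamma)$ of $\cT_hf$. These two points therefore share a cell of the second cover. That cell has diameter at most $r/4$, so the list of $f$ contains a function within $r/4$ of $\cT_hf$. By Lemma~\ref{lem:erm}, the new error is at most $r/4+4\beta$, which is at most $r/2$ when $C_0\ge16$.

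Within one partition, the input sizes $|C|+|J|$ of the calls to \textsc{Denoise} sum to at most $2N$. Since $e(\theta)\ge1$, these calls cost $N^{e(\theta)+\delta}\poly(T,\ln N)$ together. There are $O(N^\delta\ln N)$ partitions. The second cover and the lists cost $N^{1+2\delta}\poly(T,\ln N)$, and the loop runs $O(\ln(2T))$ times.
\end{proof}

\subsection{Proof of the Regret Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The maximizer of $W_h$ is computed once per cell, so the time bound follows from Lemmas~\ref{lem:cover} and~\ref{lem:batch}.

Suppose that the event of Lemma~\ref{lem:conc} holds and that all subroutines succeed. For every $f\in\cF_{h+1}$, the points $v_f$ and $\cT_hf$ then share a cell. Hence
\[
W_{h+1}(f)\ge W_h(\cT_hf),\qquad\|B_h(f)-\cT_hf\|\le(\Gamma+1)r_0 .
\]
The first inequality gives optimism:
\[
f_t^1(x^1)=W_{H+1}(0)\ge W_H(Q_H^\star)\ge\dots\ge W_1(Q^\star_1)=V_1^\star(x^1).
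\]
The second, together with \eqref{eq:pop}, gives
\[
\sum_{t,h}\sum_{s<t}\E_{\pi_{f_s}}[\BE_h(f_t)^2]\le S:=HT\big(2(\Gamma+1)^2r_0^2+\beta^2\big).
\]
We use the telescoping identity of \citet{jiang},
\begin{equation}\label{eq:tel}
f^1(x^1)-V_1^{\pi_f}(x^1)=\sum_h\E_{\pi_f}[\BE_h(f)].
\end{equation}
With optimism and Definition~\ref{def:dc}, it yields $\Reg(T)\le\mu S+d/(4\mu)$ for every $\mu\le1$. If $d\le4S$, optimizing $\mu$ gives $\Reg(T)\le\sqrt{dS}$. Otherwise $\mu=1$ gives $\Reg(T)\le d/2$, and since also $\Reg(T)\le T\le S$, the same bound holds. Finally, $\sqrt{dS}=O(\sqrt{dH}\,T\nu^{\theta^2})$, and the failure events add $O(T/N)=O(1)$ to the expectation.
\end{proof}

\section{Proofs for the Comparisons}

\subsection{Proof of Theorem~\ref{thm:lb} (Light Bulb Reduction)}

Pad the samples with independent signs so that $N=2^m$, and identify indices with $m$-bit strings. Write $\sigma\preceq i$ if the string $\sigma$ is a prefix of $i$.

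\paragraph{The MDP.}
There are two actions and $H=2m+1$ steps.
\begin{itemize}
\item At step $1$ the agent either \emph{quits}, which pays $5/8$ and leads to a sink, or \emph{enters}, which leads to $(u,\emptyset)$ with $u$ uniform on $\{\pm1\}^N$.
\item In the next $m$ steps it spells a string: action $a$ takes $(u,\sigma)$ to $(u,\sigma a)$. After the $m$-th bit, the state instead becomes $(v,\emptyset)$. The vector $v$ follows the light bulb law given $u$, except that if the string was $i^\star$, the mean of $v_{j^\star}$ is $\rho u_{i^\star}+1/2$.
\item In the last $m$ steps it spells a second string in the same way. The final step pays $(1+v_{j^\star})/2$ if this string is $j^\star$.
\end{itemize}
All other rewards are zero.

\paragraph{The function class.}
All functions vanish on the sink. The class $\cF_1$ has two members. Both value quitting at $5/8$, and they value entering at $1/2$ and $3/4$ respectively. At each step of the first string, the class consists of
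\[
g_0=\frac12,\qquad g_i(u,\sigma,a)=\frac{1+\rho u_i}2+\frac14\I\{\sigma a\preceq i\}\quad(i\in[N]).
\]
At each step of the second string, it consists of
\[
\psi_j(v,\sigma,a)=\frac{1+v_j}2\,\I\{\sigma a\preceq j\}\quad(j\in[N]).
\]
These classes do not depend on $(i^\star,j^\star)$ and take values in $[0,1]$.

Within either string, the backup of a function is the function of the same name. The last reward function is $\psi_{j^\star}$. Between the two strings, $\psi_{j^\star}$ backs up to $g_{i^\star}$, and every other $\psi_j$ backs up to $g_0$. At step $1$, the value of entering is $1/2$ for the target $g_0$ and $3/4$ for every $g_i$. Thus completeness holds and $V_1^\star(x^1)=3/4$.

\paragraph{The decoupling coefficient.}
The quantity \eqref{eq:tel} is at most $1$. It is zero if $\pi_f$ quits or if $f=Q^\star$. We divide the remaining $f$, all of which value entering at $3/4$, into $m$ types.

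Say that $f$ has type $0$ if $f^h\ne\cT_hf^{h+1}$ for some $h\le m+1$. If $h=1$, the residual on entering is $1/4$. If $h>1$, the residual is a difference of two distinct members of $\{g_0,\dots,g_N\}$. During the first string, greedy actions do not depend on $u$, so given $(\sigma,a)$ this difference has variance at least $\rho^2/4$. In both cases $\sum_h\E_{\pi_{f'}}[\BE_h(f)^2]\ge\rho^2/4$ for every $f'$ that enters.

If $f$ does not have type $0$, it uses $g_{i^\star}$ throughout the first string and starts the second with $\psi_{j^\star}$. Say that it has type $l\in[m-1]$ if it uses $\psi_{j^\star}$ for the first $l$ bits and some $\psi_j$ with $j\ne j^\star$ for the next. Let $f$ and $f'$ both have type $l$. Under $\pi_{f'}$, with probability $3/8$ we have $v_{j^\star}=1$ and $v_j=-1$. The policy then spells the first $l$ bits of $j^\star$, and the residual of $f$ at bit $l$ equals $1$. So $\sum_h\E_{\pi_{f'}}[\BE_h(f)^2]\ge1/4$.

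Suppose a type with lower bound $b$ occurs $n\ge1$ times among $f_1,\dots,f_T$. It contributes at most $n$ to the left side of Definition~\ref{def:dc}, and at least $\mu b\,n(n-1)/2$ to the right side. By the AM--GM inequality,
\[
n-\mu b\,n(n-1)/2\le1+1/(2\mu b).
\]
Summing over the types shows that $d=12m+8/\rho^2$ is valid for all $\mu\le1$.

\paragraph{The reduction.}
By hypothesis, there is a $T=\rho^{-2a/\gamma}\poly(\ln(N/\rho))$ with $T\ge100$ and $\E[\Reg(T)]\le T/100$. Let $t_0$ be the first episode in which the first string is $i^\star$ or the second is $j^\star$. Earlier episodes return at most $5/8$, and episode $t_0$ returns at most $1$. The event $\{t\le t_0\}$ is determined before episode $t$, and the conditional expected regret of every episode is nonnegative. Therefore
\[
\E[\Reg(T)]\ge\E\sum_{t\le\min\{t_0,T\}}\Big(\frac34-\sum_hr_t^h\Big)\ge\frac T8\Pr(t_0>T)-\frac14 ,
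\]
and so $\Pr(t_0>T)\le0.1$.

Now simulate the learner for its allotted time. Whenever it enters, use a fresh light bulb sample $(u,v)$ and pay zero at the end. Each function evaluation takes $O(\log N)$ time. The simulation has exactly the law of the MDP until $i^\star$ or $j^\star$ is spelled in its respective position. With probability at least $0.9$, one of them is therefore among the at most $2T$ recorded strings.

Finally, estimate the correlation of each recorded index with all $N$ indices on the other side, using $O(\rho^{-2}\ln N)$ fresh samples, and output the pair with the largest estimate. By Hoeffding's inequality, all estimates have error below $\rho/2$ with probability at least $0.9$. This step takes time $O(NT\rho^{-2}\ln N)$. \qed

\subsection{Proof of Proposition~\ref{prop:det} (Almost Linear Time)}

It suffices to find vectors $v_f$ within $4\beta$ of $\cT_hf$ in time $N\poly(T)$. We then use them in Algorithm~\ref{alg:main} with $r_0=4\beta$, and the proof of Theorem~\ref{thm:main} applies unchanged.

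With deterministic transitions, $\xi_f$ consists of reward noise only and does not depend on $f$. Fix one target $f_0$ and compute its least-squares fit $\hat g$ by scanning $\cF_h$. Set $v_f=\hat g+y_f-y_{f_0}$. Then $v_f-\cT_hf=\hat g-\cT_hf_0$, which has norm at most $4\beta$ by Lemma~\ref{lem:erm}.

With resampling, let each coordinate of $v_f$ be the average of $r+f(x')$ over the $T$ extra draws at that pair. By Hoeffding's inequality and a union bound over at most $HTN$ averages, all errors are at most $\beta/\sqrt T$ except with probability $2N^{-3}$. Hence $\|v_f-\cT_hf\|\le\beta$. \qed

\subsection{Proof of Proposition~\ref{prop:post} (Sampling the Posterior)}

\paragraph{Upper bound.}
We use standard message passing on a chain. Maintain the table of losses $\|g-y_f\|^2$ at every step. Set $m_1(g)=e^{\lambda g(x^1)}$ and $m_{h+1}(f)=\sum_gm_h(g)q_h(g\mid f)$. Under \eqref{eq:post}, the law of $f^h$ given all later steps is proportional to $m_h(\cdot)\,q_h(\cdot\mid f^{h+1})$. Sample in the order $h=H,\dots,1$.

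\paragraph{Lower bound.}
Let $(u_i)$ and $(v_j)$ be an OV instance of dimension $\ell$, with duplicates removed. We pass to Hamming distances in the usual way \citep[cf.][]{aw}. Encode the bits of $u_i$ by $0\mapsto011$ and $1\mapsto000$, and those of $v_j$ by $0\mapsto001$ and $1\mapsto111$. The encodings satisfy $\|\tilde u_i-\tilde v_j\|^2=\ell+2\ip{u_i}{v_j}$.

From $x^1$, action $k\in\{0,\dots,3\ell\}$ leads to a state $s_k$ and pays zero. The class $\cF_2$ consists of functions $f_j$ with $f_j(s_k,1)=\tilde v_j(k)/2$ for $k\ge1$ and value zero elsewhere. The reward at step $2$ is $f_1$. The class $\cF_1$ contains all backups $\cT_1f_j$, together with functions $g_i$ given by $g_i(x^1,0)=1$ and $g_i(x^1,k)=\tilde u_i(k)/2$ for $k\ge1$. This class is complete.

Let the data contain $n=\lceil10\eta^{-1}\ln N\rceil$ episodes with actions $(k,0)$ for each $k\ge1$, and take $\lambda=\eta n\ell/2+8\ln N$. Both $t$ and $\lambda$ are $O(\ell\ln N)$. The distribution $q_2$ is uniform. Every denominator of $q_1$ lies in $[1,2N]$, since the true backup has zero loss. Also,
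\[
\|g_i-y_{f_j}\|^2=n(\ell+2\ip{u_i}{v_j})/4 .
\]
Give $(g,f_j)$ the weight $e^{\lambda g(x^1)}q_1(g\mid f_j)$, and let $W=e^{\lambda-\eta n\ell/4}$. Then:
\begin{itemize}
\item A pair $(g_i,f_j)$ with $u_i\perp v_j$ has weight at least $W/(2N)$.
\item The non-orthogonal pairs $(g_i,f_j)$ have total weight at most $N^2We^{-\eta n/2}\le WN^{-3}$.
\item The pairs whose first component is a backup have total weight at most $Ne^{\lambda/2}=WN^{-3}$.
\end{itemize}
If an orthogonal pair exists, the posterior therefore selects one with probability at least $1-4N^{-2}$. For $N\ge4$, a sampler within total variation $1/2$ does so with probability at least $1/4$. Drawing and checking a constant number of samples then decides OV. \qed

\end{document}
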